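# On sums of four squares on the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an analogue of Hilbert's theorem on ternary quartics for the set $\mathsf O(3,2)$ of $3\times2$ Stiefel matrices. Every nonnegative quadratic form on $\mathsf O(3,2)$ is the sum of three squares of linear forms and one square of an affine function of the cross product of the columns. Neither number can be lowered. Counted by their Gram matrices, a generic positive form has exactly 8 such decompositions. Over the complex numbers it has 120, one for each pair of opposite roots of $E_8$. Consequently, one linear inequality, depending on the cost, makes the standard semi-definite relaxation exact for any homogeneous quadratic cost. For almost every such cost, the dual of the Dodig–Stošić–Xavier relaxation has exactly four optimal solutions of least rank.

*MSC:* 90C22, 11E25, 14J28, 14P05

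*Keywords:* Stiefel matrix; Semi-definite programming; Sums of squares; K3 surface

## 1. Introduction

Let $\mathsf O(3,2)$ be the set of real $3\times2$ matrices $Q=[a\ b]$ with orthonormal columns, and put

$$q=\operatorname{vec}(Q)\in\mathbb R^6,\qquad v=a\times b,\qquad u=\begin{bmatrix}v\\1\end{bmatrix}\in\mathbb R^4 .$$

Given a real symmetric $6\times6$ matrix $C$, consider the problem

$$\underset{Q\in\mathsf O(3,2)}{\text{minimize}}\quad f(Q)=q^TCq, \tag{1}$$

which occurs in structure from motion [9]. We call $f$ a *quadratic form*, and regard it as a function on $\mathsf O(3,2)$. Since $\|q\|^2=2$ and $vv^T=I_3-aa^T-bb^T$, the constants and all entries of $uu^T$ are quadratic forms.

Dodig, Stošić and Xavier [4] added to the standard semi-definite relaxation of (1) a linear matrix inequality expressing $uu^T\succcurlyeq0$, and conjectured that the resulting relaxation is exact. This was recently proved by Zhou, Chen and Xia [13]. By duality, their theorem says that every nonnegative quadratic form $f$ has a *certificate*, i.e., a pair of real matrices $G\succcurlyeq0$, $H\succcurlyeq0$ such that

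$$f=q^TGq+u^THu\quad\text{on }\mathsf O(3,2). \tag{2}$$

The ranks of $G$ and $H$ count the squares of the two kinds in (2). Pataki's general rank bound [10] then shows that seven squares in all are enough. We study the following question:

**Problem 1.** How many squares of each kind are needed in (2), and how many shortest certificates does a form have?

The model for an answer is Hilbert's theorem [6] that a nonnegative ternary quartic is a sum of three squares. Powers, Reznick, Scheiderer and Sottile [12] showed that a generic one has 8 such decompositions, out of 63 complex ones. A generic one with a real zero has four [11]. Blekherman, Plaumann, Sinn and Vinzant [2] extended the bound to varieties of minimal degree, and the count to surfaces of minimal degree.

These results do not cover Problem 1. The matrices $\pm Q$ form a threefold of degree 4 and codimension 2 in $\mathbb P^5$, so its degree is not minimal. Our forms can also be viewed as quartics in four variables. But nonnegative quartics in four variables need not be sums of squares [6], and the sums of four squares lie in a hypersurface [1].

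In Section 2 we prove that every nonnegative quadratic form can be written as

$$f=l_1^2+l_2^2+l_3^2+m^2, \tag{3}$$

with $l_i$ linear in $Q$ and $m$ affine in $v$, and that neither number of squares can be lowered. The proof adapts Hilbert's continuity argument, in the form given in [2]. It does not use [13], and it implies the theorem of that paper.

In Section 3 we count the pairs $(G,H)$ that come from (3). There are 8 when $f$ is positive and an associated complex quartic surface is smooth. More generally, there are $2^{3-k}$ when $f\ge0$ has $k\le3$ pairs of nondegenerate zeros and the surface has no other singular points. A generic $f$ has 120 complex pairs, indexed by the pairs of opposite roots of $E_8$.

Section 4 gives the consequences for problem (1). In Section 5 we list all eight certificates in an example.

## 2. Finding short certificates

A *representation* of $f$ is a pair of complex symmetric matrices satisfying (2), with $\operatorname{rank}G\le3$ and $\operatorname{rank}H\le1$. A *short certificate* is a representation that is real and positive semi-definite.

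We use the classical spinor parametrization. For a unit vector $z\in\mathbb C^2$, set

$$a+ib=\big(z_1^2-z_2^2,\ i(z_1^2+z_2^2),\ -2z_1z_2\big)^T. \tag{4}$$

This is a double covering of $\mathsf O(3,2)$: the vectors $\pm z$ give the same $Q$, and $iz$ gives $-Q$. With $w=\bar z$ we have

$$u=\big(z_1w_2+z_2w_1,\ i(z_1w_2-z_2w_1),\ z_1w_1-z_2w_2,\ z_1w_1+z_2w_2\big)^T .$$

Now treat $z$ and $w$ as independent variables. The entries of $q$ are a basis of the space $L$ spanned by the quadrics in $z$ alone and in $w$ alone. The entries of $u$ are a basis of the space $M$ of bilinear forms in $z$ and $w$. Products of two elements of $L$ span the space $V$ of quartics of even degree in $w$, and

$$\dim V=5+9+5=19 .$$

Call a polynomial *real* if it takes real values for $w=\bar z$. We identify the quadratic forms with the space $V_{\mathbb R}$ of real elements of $V$, and attach to $f\ne0$ the surface

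$$Y=\{(z:w)\in\mathbb P^3(\mathbb C): f(z,w)=0\}.$$

A singular point of $Y$ will mean a zero of the gradient of the quartic $f$.

Two commuting involutions of $\mathbb P^3$ preserve $Y$:

$$\iota(z:w)=(z:-w),\qquad c(z:w)=(\bar w:\bar z).$$

The fixed points of $c$ are the real points. By (4) they form a copy of $\mathsf O(3,2)$, on which $\iota$ acts as $Q\mapsto-Q$. The involution $c\iota$ has no fixed points, because $(-\bar w,\bar z)=\lambda(z,w)$ implies $-\bar w=|\lambda|^2\bar w$, and so $w=z=0$.

We first show that (3) cannot be shortened.

**Example 1.** Let $l=(b_1,\ b_2-a_1-a_3,\ b_3-a_2)$ and $f=\|l\|^2+v_2^2$. This certificate has ranks 3 and 1, and we claim that $f$ has no other.

The form vanishes at $[e_1\ e_2]$, $[e_2\ e_3]$ and $[e_3\ e_2]$, where $v=e_3,e_1,-e_1$. Every square in a certificate must vanish there. So only combinations of the entries of $l$, and multiples of $v_2$, can occur. The difference of two certificates therefore gives an identity $R(l)+\lambda v_2^2=0$ on $\mathsf O(3,2)$, with $R$ homogeneous quadratic.

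Since $21-19=2$, the homogeneous quadratic polynomials in $q$ that vanish on $\mathsf O(3,2)$ are spanned by $\|a\|^2-\|b\|^2$ and $a^Tb$. Hence, as polynomials,

$$R(l)+\lambda(a_1^2+a_3^2-b_2^2)=\alpha(\|a\|^2-\|b\|^2)+\beta\,a^Tb .$$

Restricting to $l=0$ gives $\alpha=\lambda$ and $\beta=0$, so $R(l)=\lambda(a_2^2-b_1^2-b_3^2)$. The left side does not change when $a_2$ and $b_3$ are both increased by 1. Thus $\lambda=0$ and $R=0$.

Call a nonnegative form $f$ *regular* if every singular point of $Y$ is real, and the Hessian of $f$ on $\mathsf O(3,2)$ is nondegenerate at each of them. A positive form is regular exactly when $Y$ is smooth. Denote the set of positive regular forms by $\mathcal P$.

**Lemma 2.** *The set $\mathcal P$ is open in $V_{\mathbb R}$, connected, and dense in the cone of nonnegative forms.*

**Proof.** The positive forms make up an open convex set, dense in that cone. Those with singular $Y$ form a relatively closed semialgebraic subset, and it suffices to show that its codimension is at least 2. The substitutions $(z,w)\mapsto(Pz,\bar Pw)$, $P\in GL_2(\mathbb C)$, preserve $V_{\mathbb R}$ and positivity. Let $p=(z:w)$ be a singular point of a positive form $f$.

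If $w=0$ or $z=0$, then $p$ or $c(p)$ is a multiple root of the binary quartic $f(z,0)$. The real linear map $f\mapsto f(z,0)$ is onto the space of complex binary quartics. So the vanishing of the discriminant is a condition of real codimension 2.

If $z$ and $\bar w$ are nonzero and proportional, we may assume that $p$ lies on the line $z_2=w_2=0$. On this line

$$f=\alpha z_1^4+\beta z_1^2w_1^2+\bar\alpha w_1^4,$$

and positivity gives $\beta>2|\alpha|$. Such a binary form has no multiple root with $z_1w_1\neq0$, so this case does not occur.

If $z$ and $\bar w$ are independent, we may assume that $p=(1:0:0:1)$. The real form $\sum_j(\alpha_jz_1^{4-j}z_2^j+\bar\alpha_jw_1^{4-j}w_2^j)$ has gradient $(4\alpha_0,\alpha_1,\bar\alpha_3,4\bar\alpha_4)$ at $p$. So a singularity at $p$ imposes 8 independent real linear conditions. As $p$ depends on 6 real parameters, the codimension is again at least 2. □

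**Lemma 3.** *Let $g=(g_1,\dots,g_4)^T$ be quadrics whose set $Z$ of common zeros in $\mathbb P^3$ has fewer than eight points, and whose differentials span the cotangent space at each point of $Z$. Then the $g_i$ are linearly independent. If quadrics $\eta_i$ vanish on $Z$ and $\sum g_i\eta_i=0$, then $\eta=Kg$ for a constant skew-symmetric matrix $K$.*

**Proof.** If the $g_i$ were dependent, three quadrics would intersect transversally in exactly $Z$, contrary to Bézout's theorem.

The second claim is invariant under $(g,\eta)\mapsto(Pg,P^{-T}\eta)$, $P\in GL_4(\mathbb C)$. By Bertini's theorem and the assumption on the differentials, we may therefore suppose that $g_1,g_2,g_3$ intersect transversally in eight points. At those of the eight that are not in $Z$ we have $g_4\ne0$, and hence $\eta_4=0$. So $\eta_4$ vanishes at all eight points. Their ideal is $(g_1,g_2,g_3)$, which gives $\eta_4=\sum_{i\le3}k_ig_i$ with constants $k_i$. Then

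$$\sum_{i\le3}g_i(\eta_i+k_ig_4)=0 .$$

Since $g_1,g_2,g_3$ is a regular sequence, $\eta_i+k_ig_4=\sum_{j\le3}K_{ij}g_j$ with $(K_{ij})$ constant and skew-symmetric. Put $K_{4i}=-K_{i4}=k_i$ and $K_{44}=0$. □

Let $\mathcal C$ be the closed cone of real positive semi-definite pairs $(G,H)$ with $\operatorname{rank}G\le3$ and $\operatorname{rank}H\le1$. Define

$$\Phi:\mathcal C\to V_{\mathbb R},\qquad \Phi(G,H)=q^TGq+u^THu .$$

This map is homogeneous and vanishes only at the origin, so it is proper.

The pairs of ranks exactly 3 and 1 form an open subset $\mathcal C^\circ$ of $\mathcal C$. It is the quotient of the set of linearly independent real tuples $g=(l_1,l_2,l_3,m)\in L^3\times M$ by the free action of $O(3)\times O(1)$. Hence it is a manifold of dimension $18+4-3=19$, the same as that of $V_{\mathbb R}$.

**Lemma 4.** *Let $f$ be regular, with zeros $\pm Q_1,\dots,\pm Q_k$, where $0\le k\le3$. There are local coordinates $(\mu,\nu)\in\mathbb R^k\times\mathbb R^{19-k}$ centered at $f$ in which the positive forms are given by $\mu_1,\dots,\mu_k>0$. Every point of $\Phi^{-1}(f)$ lies in $\mathcal C^\circ$, and is the center of local coordinates $(s,\nu)$ in which*

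$$\Phi(s,\nu)=(s_1^2,\dots,s_k^2,\nu). \tag{5}$$

**Proof.** A form close to $f$ has a unique critical point close to $Q_j$. Let $\mu_j$ be its value there. The form is positive exactly when all $\mu_j$ are positive. The function $\mu_j$ is smooth, and its differential at $f$ is evaluation at $Q_j$. These evaluations are independent: since $k\le3$, a product of two linear forms can be chosen to vanish at all the $Q_j$ except a prescribed one. So $\mu$ can be completed to coordinates $(\mu,\nu)$.

Let $f=g^Tg$ with $g\in L^3\times M$ real. Every common complex zero of the $g_i$ is a singular point of $Y$, so the common zeros are exactly the $2k$ points $\pm Q_j$. There the Hessian $2\,dg^Tdg$ is nondegenerate, so $dg$ has rank 3. Thus Lemma 3 applies, and $g$ defines a point of $\mathcal C^\circ$. As a chart we take a 19-dimensional slice through $g$ transversal to its orbit.

Let $g'$ be in the slice, and let $Q_j'$ be the critical point of $\|g'\|^2$ close to $Q_j$. The vector $g'(Q_j')\in\mathbb R^4$ is orthogonal to the 3-dimensional image of $dg'$ at $Q'_j$. Choose a unit normal $n_j$ to this image, depending smoothly on $g'$, and write $g'(Q_j')=s_jn_j$. Then $s_j$ is smooth and $\mu_j\circ\Phi=s_j^2$. At $g$ we have $s_j=0$ and $ds_j(\eta)=n_j^T\eta(Q_j)$.

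It remains to show that $(s,\nu\circ\Phi)$ has injective differential at $g$. Let $\eta$ be tangent to the slice and in the kernel. Since $d(s_j^2)=0$ at $g$, we get $d\Phi(\eta)=2g^T\eta=0$. Differentiating this identity at $Q_j$ shows that $\eta(Q_j)$ is orthogonal to the image of $dg$. It is also orthogonal to $n_j$. Hence $\eta$ vanishes at $Q_j$, and by parity at $-Q_j$.

By Lemma 3, $\eta=Kg$ with $K$ skew-symmetric. The $g_i$ are real and independent, so $K$ is real. Since $L\cap M=0$, its last row and column vanish. Thus $\eta$ is tangent to the orbit of $g$, and so $\eta=0$. □

By Lemma 4 with $k=0$, the map $\Phi^{-1}(\mathcal P)\to\mathcal P$ is a proper local diffeomorphism. By Lemma 2, all its fibres have the same finite number $d$ of points.

To see that $d>0$, write $z_1=x_0+ix_1$ and $z_2=x_2+ix_3$. Then (4) gives

$$f_0:=2a_1^2+a_2^2+b_1^2+2b_2^2=4(x_0^4+x_1^4+x_2^4+x_3^4), \tag{6}$$

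so $f_0\in\mathcal P$. For $\varepsilon=\pm1$ we have $(1+\varepsilon v_3)^2=(a_1+\varepsilon b_2)^2+(a_2-\varepsilon b_1)^2$, and therefore

$$2f_0=2(a_1-\varepsilon b_2)^2+(a_1+\varepsilon b_2)^2+(a_2+\varepsilon b_1)^2+(1+\varepsilon v_3)^2. \tag{7}$$

So the image of $\Phi$ contains $\mathcal P$. It is closed, and hence it contains all nonnegative forms. Together with Example 1, this gives our first result.

**Theorem 5.** *Every nonnegative quadratic form on $\mathsf O(3,2)$ has a certificate with $\operatorname{rank}G\le3$ and $\operatorname{rank}H\le1$. Neither bound can be lowered, even if the other one is dropped.*

Our second result counts these certificates. Call a line in $\mathbb P^3$ *special* if it is given by $w=Tz$ with $T$ invertible. The special lines on $Y$ come in pairs $w=\pm Tz$.

**Theorem 6.** *Let $f$ be a quadratic form on $\mathsf O(3,2)$.*

*(i) If $Y$ is smooth and contains exactly $t$ pairs of special lines, then $f$ has exactly $120-t$ representations.*

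*(ii) If moreover $f$ is positive and $t=0$, then exactly 24 representations are real. Of these, 8 have no negative square, 4 have two, and 12 have an odd number.*

*(iii) If $f$ is nonnegative and regular, with exactly $k\le3$ pairs of zeros $\pm Q$, then $f$ has exactly $2^{3-k}$ short certificates.*

Outside a proper algebraic subset of $V_{\mathbb R}$, the surface $Y$ is smooth and $t=0$. Indeed, (6) gives a smooth surface, and $f(z,Tz)\equiv0$ imposes five independent linear conditions on $V$, while $T$ has only four parameters.

## 3. Proof of Theorem 6

We treat complex representations first, then positive forms, and finally forms with zeros. The link between sums of four squares and pairs of elliptic pencils on a quartic surface is known from [1]. The idea of recognizing definite representations by the absence of a conjugation-invariant divisor comes from [12], where it is used for plane curves.

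Suppose that $Y$ is smooth. Then it is a K3 surface, and $\operatorname{Pic}Y$ embeds in $\Lambda=H^2(Y,\mathbb Z)$. Let $h$ be the class of a plane section, so that $h\cdot h=4$. The map $(z,w)\mapsto(z,-w)$ fixes $f$ and has determinant 1, so $\iota$ preserves the holomorphic 2-form of $Y$.

We use the following theorem of Nikulin [8] and Morrison [7]; see [5, §§1.2, 1.3, 2.1]. For an involution of a K3 surface preserving the 2-form, there is an orthogonal decomposition

$$\Lambda=\Lambda_0\oplus E_8(-1)\oplus E_8(-1)$$

in which $\iota^*$ fixes $\Lambda_0$ pointwise and exchanges the other two summands. Consequently

$$N:=\{x\in\Lambda:\iota^*x=-x\}=(1-\iota^*)\Lambda, \tag{8}$$

and $N$ with the form $(x,y)=-\frac12\,x\cdot y$ is the lattice $E_8$. It is contained in $\operatorname{Pic}Y$ and orthogonal to $h$. Its 240 *roots* are the $r\in N$ with $r\cdot r=-4$.

### 3.1. Case of complex representations

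We view a representation (3) as the symmetric tensor $\Theta=l_1^{\otimes2}+l_2^{\otimes2}+l_3^{\otimes2}+m^{\otimes2}$. The four quadrics have no common zero, since it would be a singular point of $Y$. In particular, their span $W$ has dimension 4. So $\Theta$ defines a smooth quadric surface $Z_\Theta\subset\mathbb P(W^*)$, and evaluation gives a morphism

$$\varphi:Y\to Z_\Theta\cong\mathbb P^1\times\mathbb P^1 .$$

The pull-back of a plane section is the ample class $2h$, so $\varphi$ is finite and surjective. In coordinates, $\varphi$ is given by the matrix

$$A=\begin{bmatrix}l_1+il_2&il_3+m\\ il_3-m&l_1-il_2\end{bmatrix},\qquad \det A=f,\qquad A(z,-w)=A(z,w)^T, \tag{9}$$

which has rank one on $Y$. Conversely, every matrix of quadrics with the last two properties has this form.

Let $E$ and $E'$ be the pull-backs of the classes of the two rulings. Then $E+E'=2h$ and $E\cdot E=0$, and (9) gives $\iota^*E=E'$. Hence $r=E-h$ is a root, and $E'=h-r$. In this way $\Theta$ determines a pair $\pm r$.

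Call a root *special* if it equals $D-\iota D$ for a line $D\subset Y$. Since $D\cdot D=-2$, such a difference is a root exactly when $D$ and $\iota D$ are disjoint. This means that $D$ misses both fixed lines $z=0$ and $w=0$ of $\iota$, i.e., that $D$ is special. The root $r=D-\iota D$ determines $D$, which is the only line with $r\cdot D=-2$. So there are exactly $t$ pairs of special roots.

**Lemma 7.** *If a root $r$ is not special, then the complete linear system $|h+r|$ is a pencil without base points.*

**Proof.** Put $E=h+r$. Then $E\cdot E=0$ and $E\cdot h=4$, so $h^0(E)\ge2$ by the Riemann–Roch theorem. Thus the members of $|E|$ cover $Y$. An irreducible curve of arithmetic genus 0 has self-intersection $-2$ and is alone in its class, so there are only countably many such curves. Hence some member of $|E|$ has a component $\Gamma$ of positive arithmetic genus. Its degree is 3 or 4.

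Suppose that the degree is 3. Then $\Gamma$ is a plane cubic, so $h=\Gamma+D'$ and $E=\Gamma+D$ for lines $D,D'\subset Y$. Thus $r=D-D'$, and $r\cdot r=-4$ gives $D\cdot D'=0$. From $\iota^*r=-r$ we get $D+\iota D=D'+\iota D'$. Intersecting with $D$ yields

$$D\cdot\iota D'=-2+D\cdot\iota D<0 .$$

So $\iota D'=D$ and $r$ is special, a contradiction.

Therefore $\Gamma$ is itself a member of $|E|$. It is irreducible with $\Gamma\cdot\Gamma=0$, so it is disjoint from every other member. Hence there are no base points, and $\mathcal O_\Gamma(\Gamma)$ is trivial. The sequence $0\to\mathcal O_Y\to\mathcal O_Y(\Gamma)\to\mathcal O_\Gamma\to0$ gives $h^0(E)=2$. □

**Proposition 8.** *The map $\Theta\mapsto\pm r$ is a bijection from the representations of $f$ onto the pairs of opposite non-special roots.*

**Proof.** If $r=D-\iota D$ is special, then $(h+r)\cdot D=-1$. So $h+r$ is not the pull-back of a ruling, and special roots do not occur.

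Suppose that $\Theta$ has the pair $\pm r$. By Lemma 7, the two components of $\varphi$ are given by the complete systems $|h\pm r|$. So $\pm r$ determines $A$ up to transposition and up to $A\mapsto PAP'$ with constant $P,P'$. Since $\det A=f$, we have $\det P\det P'=1$. These operations do not change the symmetric tensor $A_{11}A_{22}-A_{12}A_{21}$, which is $\Theta$. This proves injectivity.

Now let $r$ be any non-special root, and let $\xi_1,\xi_2$ be a basis of the sections of $h+r$. The products $\xi_i\cdot\iota^*\xi_j$ are sections of $2h$, so they are the restrictions of unique quadrics $A_{ij}$. These have no common zero on $Y$, and they define a morphism $Y\to\mathbb P^1\times\mathbb P^1$. As before it is surjective, so the $A_{ij}$ are linearly independent.

Since $\det A$ vanishes on $Y$, we have $\det A=\kappa f$ for a constant $\kappa$. If $\kappa=0$, then by unique factorization $A$ is a column of forms times a row of forms. By independence, these forms are linear. All entries of $A$ then vanish on a line, which meets $Y$, a contradiction. So we may rescale $A$ to have $\kappa=1$.

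The matrices $A(z,-w)$ and $A(z,w)^T$ define the same morphism on $Y$, and neither vanishes anywhere on $Y$. So they differ by a constant factor, which must be $\pm1$. Suppose that it is $-1$. Then $A_{11}$, $A_{22}$ and $A_{12}+A_{21}$ belong to $M$ and vanish on the line $w=0$. A zero of $A_{12}$ on this line is then a point of $Y$ at which $A=0$, a contradiction. Hence $A$ satisfies (9), and gives a representation with the pair $\pm r$. □

This proves part (i) of Theorem 6.

### 3.2. Case of positive forms

Let $f\in\mathcal P$ with $t=0$. Both $c$ and $c\iota$ act on $Y$ without fixed points, and preserve its orientation. Put $\sigma=-c^*$. This is an involutive isometry of $\Lambda$ that commutes with $\iota^*$ and fixes $h$. It sends the class of a complex curve $D$ to the class of the complex curve $c(D)$. Let

$$N_\pm=\{x\in N:\sigma x=\pm x\},$$

and let $N_\pm^*$ be the dual lattices with respect to $(\cdot,\cdot)$.

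**Lemma 9.** *Both $N_+$ and $N_-$ are isomorphic to the root lattice $D_4$, and $(1+\sigma)N=2N_+^*$.*

**Proof.** Let $\tau$ be $c$ or $c\iota$. By the Lefschetz fixed point formula, the trace of $\tau^*$ on $\Lambda$ is $-2$. The trace of $c^*$ on $N$ is half the difference of these two traces, so it is 0. Thus $N_+$ and $N_-$ have rank 4.

Next, $x\cdot\tau^*x$ is even for every $x\in\Lambda$. This is a case of a classical lemma of Arnold, and we recall the reason. Let $\pi:Y\to Y/\tau$ be the covering map and $x'=\pi_!x$ the transfer of $x$. By the projection formula and Wu's formula,

$$x\cdot x+x\cdot\tau^*x=x'\cdot x'\equiv w_2(Y/\tau)\cdot x'=w_2(Y)\cdot x\equiv x\cdot x\pmod 2,$$

where $w_2$ denotes the second Stiefel–Whitney class. By (8), every $y\in N$ can be written as $x-\iota^*x$, and hence

$$(y,\sigma y)=x\cdot c^*x-x\cdot(c\iota)^*x\equiv0\pmod2. \tag{10}$$

Since $N$ is unimodular and $N_\pm$ is primitive, the orthogonal projection $\frac12(1\pm\sigma)$ maps $N$ onto $N_\pm^*$. This gives the last claim. The projection of $y$ has squared length $\frac12\big((y,y)\pm(y,\sigma y)\big)$, which is an integer by (10).

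Every isometry of $E_8$ lies in its Weyl group, and every involution in a Weyl group is a product of reflections in mutually orthogonal roots [3]. Applying this to $\mp\sigma$, we find four orthogonal roots $r_1,\dots,r_4$ in $N_\pm$. They do not generate $N_\pm$, for otherwise $N^*_\pm$ would contain $r_1/2$, of squared length $1/2$. The only larger even lattice of rank 4 is obtained by adjoining $\frac12(r_1+r_2+r_3+r_4)$, and it is $D_4$. □

The bijection of Proposition 8 carries complex conjugation of $(G,H)$ to $\sigma$. So a representation is real exactly when $\sigma r=\pm r$. As $D_4$ has 24 roots, there are $12+12$ real representations.

Conjugation exchanges the rulings of a smooth real quadric surface exactly when its equation has an odd number of negative squares. So this is the case for the 12 pairs of roots in $N_-$. For the 12 pairs in $N_+$, the signature is $(4,0)$ or $(2,2)$, because $f$ is positive.

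To separate these two cases, let $x\in\operatorname{Pic}Y$ satisfy $\sigma x=x$. Then $c$ lifts to an antiholomorphic map $\tilde c$ of the corresponding line bundle, antilinear on the fibres and unique up to a scalar $\lambda$. Its square is multiplication by a nonzero constant, which is real because it commutes with $\tilde c$. Rescaling $\tilde c$ multiplies this constant by $|\lambda|^2$. Its sign $\delta(x)$ is therefore well defined, and $\delta(x+x')=\delta(x)\delta(x')$.

If $x$ is the class of a $c$-invariant divisor, then $\delta(x)=1$. In particular,

$$\delta(h)=1,\qquad \delta(y+\sigma y)=1\quad(y\in N). \tag{11}$$

Conversely, if $\delta(x)=1$, a suitable lift defines a real structure on the space of sections. If that space is nonzero, then $|x|$ has a $c$-invariant member.

Let $r\in N_+$ be a root, with representation $\Theta$. By Lemma 7, the members of $|h+r|$ are the pull-backs of the lines of one ruling of $Z_\Theta$. Since $\varphi$ is real and surjective, there is an invariant member exactly when that ruling contains a real line. This holds for signature $(2,2)$ and fails for signature $(4,0)$. Hence $\Theta$ is a short certificate if and only if $\delta(r)=-1$.

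By (11) and Lemma 9, $\delta$ is a character of $N_+/2N_+^*$. In the usual coordinates,

$$D_4=\Big\{x\in\mathbb Z^4:\sum x_i\text{ even}\Big\},\qquad 2D_4^*=2\mathbb Z^4\cup\big(2\mathbb Z^4+(1,1,1,1)\big).$$

So the quotient is $(\mathbb Z/2)^2$. Its three nonzero classes correspond to the partitions of $\{1,2,3,4\}$ into two pairs, and each contains eight of the roots $\pm e_i\pm e_j$. By Theorem 5, $\delta$ is not trivial. It therefore equals $-1$ on exactly two classes, that is, on 16 roots. We obtain 8 short certificates and 4 representations of signature $(2,2)$. This proves part (ii).

The number $d$ of Section 2 is constant on $\mathcal P$, and we have just computed it at a generic point. So $d=8$, and part (iii) holds for $k=0$, whether or not $Y$ contains special lines.

### 3.3. Case of forms with zeros

Let $f$ be regular with $1\le k\le3$ pairs of zeros. The fibre $\Phi^{-1}(f)$ is compact, and it is discrete by Lemma 4. Let it have $n$ points, and choose disjoint charts (5) around them.

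By Lemma 2 there are forms $f'\in\mathcal P$ arbitrarily close to $f$. Since $\Phi$ is proper, all preimages of a sufficiently close $f'$ lie in these charts. All $\mu_j(f')$ are positive, so by (5) each chart contains exactly $2^k$ preimages. Hence $2^kn=8$, which completes the proof of Theorem 6. □

## 4. Applications

We return to problem (1), and denote its optimal value by $\gamma$. Let $S$ be the set of all matrices $qq^T$. Let $\mathcal A$ be the affine space of real symmetric matrices $X=[X_{ij}]_{i,j=1}^2$, with $3\times3$ blocks, such that

$$\operatorname{Tr}X_{11}=\operatorname{Tr}X_{22}=1,\qquad\operatorname{Tr}X_{12}=0 .$$

Since $\dim V_{\mathbb R}=19$, the affine hull of $S$ has dimension 18, and so it equals $\mathcal A$.

The standard relaxation of (1) minimizes $\operatorname{Tr}(CX)$ over $X\in\mathcal A$, $X\succcurlyeq0$. The feasible set $\Sigma$ of [4] is obtained by adding the constraint

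$$\mathcal M(X):=\begin{bmatrix}I_3-X_{11}-X_{22}&v(X)\\ v(X)^T&1\end{bmatrix}\succcurlyeq0, \tag{12}$$

where $v(X)$ is the linear function of $X_{12}$ with $v(qq^T)=a\times b$. We have $\mathcal M(qq^T)=uu^T$. So a positive semi-definite pair $(G,H)$ is a certificate of $f-\gamma$ exactly when

$$\operatorname{Tr}(CX)-\gamma=\operatorname{Tr}(GX)+\operatorname{Tr}(H\mathcal M(X))\quad\text{for all }X\in\mathcal A. \tag{13}$$

By Theorem 5, we can take $H=yy^T$ in (13). Thus one scalar consequence of (12) is enough.

**Corollary 10.** *For every $C$ there is a vector $y\in\mathbb R^4$ such that*

$$\gamma=\min\{\operatorname{Tr}(CX):X\in\mathcal A,\ X\succcurlyeq0,\ y^T\mathcal M(X)y\ge0\}.$$

In particular, every linear function has the same minimum over $\Sigma$ as over the compact set $S$. This recovers the equality $\operatorname{co}(S)=\Sigma$ of [13]. It also shows that the certificates of $f-\gamma$ are exactly the optimal solutions of the dual of the program $\min_{X\in\Sigma}\operatorname{Tr}(CX)$.

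**Corollary 11.** *For almost every $C$, all optimal dual solutions satisfy $\operatorname{rank}G+\operatorname{rank}H\ge4$. Exactly four attain equality, and these have $\operatorname{rank}G=3$ and $\operatorname{rank}H=1$.*

**Proof.** Let $V_p\subset V$ be the space of quartics singular at the real point $p=(1:0:1:0)$. The gradients of $z_1^4$, $z_1^3z_2$, $w_1^4$, $w_1^3w_2$ at $p$ are independent, so $\dim V_p=15$. This space contains the squares of

$$z_1^2-w_1^2,\quad z_1z_2,\quad z_2^2,\quad w_1w_2,\quad w_2^2 .$$

The only common zeros of these quadrics are $p$ and $\iota p$, and their differentials span the cotangent spaces there. By Bertini's theorem, a general member of $V_p$ has no other singular points, and its Hessian at $p$ and $\iota p$ is nondegenerate. The real members that fail to have these properties form a set of dimension at most 14.

A certificate of a form vanishing at $p$ involves only elements of $L$ and $M$ that vanish at $p$. These form spaces of dimensions 5 and 3. The corresponding pairs $(G,H)$ of ranks at most $(4,0)$, $(2,2)$ and $(1,3)$ form sets of dimensions $14$, $9+5$ and $5+6$. These sets cover all ranks of total at most 4, except $(3,1)$.

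So, outside a semialgebraic set of dimension at most 14, a nonnegative member of $V_p$ is regular with $k=1$, and all its certificates of total rank at most 4 have ranks $(3,1)$. By Theorem 6(iii), there are four of them.

The 3-dimensional group $SU(2)$ acts transitively on $\mathsf O(3,2)$ and preserves $L$ and $M$. It moves every form $f-\gamma$ into $V_p$. The exceptional forms $f$ therefore lie in a set of dimension at most $14+3+1<19$. Since $C\mapsto f$ is linear and onto $V_{\mathbb R}$, the exceptional matrices $C$ have measure zero. □

## 5. An explicit example

The form $f_0=2a_1^2+a_2^2+b_1^2+2b_2^2$ of (6) is positive and regular, so it has exactly eight short certificates. Two of them are given by (7). The other six are, with $\varepsilon=\pm1$,

$$\begin{aligned}
3f_0&=(2a_1-\varepsilon b_1)^2+(a_2-2\varepsilon b_2)^2+2(a_3-\varepsilon b_3)^2+4v_3^2,\\
3f_0&=4b_2^2+(2a_1+\varepsilon a_3)^2+2(b_1+\varepsilon b_3)^2+(2v_3+\varepsilon v_1)^2,\\
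3f_0&=4a_1^2+(2b_2+\varepsilon b_3)^2+2(a_2+\varepsilon a_3)^2+(2v_3+\varepsilon v_2)^2 .
\end{aligned}$$

Each identity follows by expanding and using $\|a\|=\|b\|=1$, $a^Tb=0$ and $vv^T=I_3-aa^T-bb^T$. The eight pairs $(G,H)$ are distinct, so by Theorem 6 the list is complete.
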